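# Witness Encryption and NP-Hardness of Learning from One Identity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Goldberg and Kabanets (CCC 2025) proved that a language in NP has witness encryption if and only if it has a half-Levin reduction to the Computational Gap Learning problem (CGL). We give a shorter proof of this theorem, with the same constructions and no cited lemma. One direction becomes a restatement of the definitions. The other follows from a pointwise identity, with no next-bit predictor and no loss in circuit size.

The same identity, with a union bound, gives an elementary proof of their technically hardest result, the NP-hardness of semi-proper learning of circuits. We start from the same hardness of approximation as they do. We need no Kolmogorov complexity, Nisan–Wigderson generator, hardness amplification, or multiselection circuit.

**Keywords and phrases** witness encryption, agnostic PAC learning, NP-hardness

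## 1 Introduction and Background

Breaking the encryption of a bit and predicting the label of an example are both attempts to guess one hidden bit from a string. Goldberg and Kabanets [9] turned this resemblance into an equivalence between the two notions below.

**NP-hardness of learning.** In the problem CGL of Applebaum, Barak, and Xiao [2], the input is a sampler of labeled examples. The task is to tell whether a small circuit predicts the labels perfectly, or whether even large circuits do little better than guessing. A reduction to CGL is *half-Levin* if a witness for its input can be converted efficiently into the small circuit.

**Witness encryption.** In a witness encryption scheme [7] for a language $L$, a message is encrypted to an instance $z$. Any witness for $z\in L$ decrypts it. When $z\notin L$, the message is hidden.

### 1.1 Our Results

**The equivalence.** Our first proof is of the main theorem of [9].

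▶ **Theorem 1** ([9, Theorem 4]). *For every $L\in\mathsf{NP}$, the following are equivalent.*

1. *$L$ has a $\mathsf{P/poly}$-secure witness encryption scheme.*
2. *There are a polynomial $s_1$ and a single pair $(R,R_{wit})$ that is an honest half-Levin reduction from $L$ to $\mathsf{CGL}^{s_2}_{s_1}[\varepsilon]$ for all polynomials $s_2,\varepsilon^{-1}$.*

The original proof is already short, so the saving here is modest. We keep its two constructions and replace their analysis. In [9], each direction is an argument by contradiction. The second also chooses the sign of a distinguisher, builds Yao's randomized predictor, fixes its coin, and gives up a factor of two in size. Our analysis omits all these steps and takes one displayed line per direction. We do not treat the variants in [9] for uniform adversaries or logarithmic-length ciphertexts.

**Unconditional NP-hardness.** The saving is much larger for the next result.

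▶ **Theorem 2** (cf. [9, Theorem 8]). *There is a function $g(m)=m^{1/(\log\log m)^{O(1)}}$ such that, for all nonconstant polynomials $s_1$ and $\varepsilon^{-1}$, SAT has a randomized many-one reduction to $\mathsf{CGL}^{s_1\cdot g}_{s_1}[\varepsilon]$.*

The statement in [9] additionally assumes $s_1\ge\varepsilon^{-c}$ for a constant $c$. Our reduction passes through syndrome decoding, so a recent preprint of Song [14] also yields a larger gap. Neither theorem depends on that preprint.

▶ **Corollary 3** (using [14]). *For every constant $0<\eta<1$, Theorem 2 holds with $g(m)=m^{1-\eta}$.*

### 1.2 Related Work

Faonio, Nielsen, and Venturi [6] connected witness encryption with predictable arguments by similar constructions. A half-Levin reduction to CGL can be read as a predictable argument with a one-bit answer. Liu, Mazor, and Pass [12] characterize witness encryption by laconic zero-knowledge arguments. Goldberg, Juvekar, and Kabanets [8] obtain further half-Levin reductions under assumptions from cryptography and proof complexity. The identity we use is the algebra underlying Yao's predictor [15], and we claim no novelty for it.

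The plan behind Theorem 2 is Hirahara's [10], as it is in [9]. One secret-shares the label, masks each share using a long random key, and argues that a small hypothesis knows few keys. Our contribution is an elementary way to carry out this plan for circuits. Its ingredients are classical: linear secret sharing [3, 11], the powering code of Alon, Goldreich, Håstad, and Peralta [1], and the Johnson bound. Drawing pads from a list-decodable encoding of a long string is familiar from bounded-storage cryptography [13].

### 1.3 Overview of Techniques

**Proof of Theorem 1.** Write bits as signs. For every real-valued function $A$, every $x$, and every $b\in\{\pm1\}$,

$$A(x,b)-A(x,-b)\;=\;b\,A(x,1)-b\,A(x,-1), \tag{$*$}$$

as one sees by substituting the two values of $b$. On average, the left side measures how well $A$ detects a message masked by $b$. The right side measures how well two restrictions of $A$ predict $b$.

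**Proof of Theorem 2.** In view of $(*)$, we say that a circuit knows a key if one of its restrictions correlates with the pad that the key generates. Each restriction correlates with few keys. The keys are independent, so a union bound shows that every small circuit knows few of them. By $(*)$, flipping a share masked by any other key hardly affects the circuit. Hence the circuit effectively sees only an unauthorized set of shares.

## 2 Preliminaries

Labels, messages, and circuit outputs lie in $\{\pm1\}$. Circuit size counts gates of fan-in two. Constants and negations are free, so fixing inputs never increases size. As in the definition of witness encryption in [9], guarantees are required for all sufficiently long instances. The threshold may depend on the polynomial bounds under consideration.

### 2.1 Learning Problems and Reductions

For a distribution $\mathcal E$ on $\{0,1\}^m\times\{\pm1\}$, let

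$$\mathrm{cor}_s(\mathcal E)=\max_{C\text{ of size}\le s}\ \Big|\,\mathbb E_{(x,b)\sim\mathcal E}[\,b\,C(x)\,]\,\Big|.$$

▶ **Definition 4** (CGL [2, 9]). An instance of $\mathsf{CGL}^{s_2}_{s_1}[\varepsilon]$ is a $\mathsf{poly}(m)$-size circuit sampling such an $\mathcal E$.

- It is a yes-instance if some circuit $C$ of size at most $s_1(m)$ has $\Pr[C(x)=b]=1$.
- It is a no-instance if all circuits $C$ of size at most $s_2(m)$ have $\Pr[C(x)=b]<\frac12+\varepsilon(m)$, that is, if $\mathrm{cor}_{s_2(m)}(\mathcal E)<2\varepsilon(m)$.

▶ **Definition 5** (Half-Levin reduction [9]). Fix a witness relation for $L$. A half-Levin reduction from $L$ to $\mathsf{CGL}^{s_2}_{s_1}[\varepsilon]$ is a pair $(R,R_{wit})$ of deterministic polynomial-time algorithms with two properties.

- If $w$ is a witness for $z$, then $R_{wit}(z,w)$ is a circuit showing that $R(z)$ is a yes-instance.
- If $z\notin L$, then $R(z)$ is a no-instance.

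The reduction is *honest* if the examples of $R(z)$ have length $m\ge|z|^{\Omega(1)}$.

For an honest $R$, each of $m$ and $|z|$ is polynomially bounded in the other. So the second property holds for all polynomials $s_2,\varepsilon^{-1}$ exactly when

> **(U)** for every $k$ and all sufficiently long $z\notin L$, we have $\mathrm{cor}_{|z|^k}(R(z))<|z|^{-k}$.

### 2.2 Witness Encryption

▶ **Definition 6** ([7, 9]). A witness encryption scheme for $L$ consists of polynomial-time algorithms $\mathsf{Enc}$ (randomized) and $\mathsf{Dec}$ (deterministic). Whenever $w$ is a witness for $z$, they satisfy $\mathsf{Dec}(\mathsf{Enc}(z,a),z,w)=a$ with probability 1. The *advantage* of a circuit $A$ at $z$ is

$$\mathrm{adv}_z(A)=\tfrac12\,\big|\,\mathbb E[A(\mathsf{Enc}(z,1))]-\mathbb E[A(\mathsf{Enc}(z,-1))]\,\big|,$$

the usual difference of acceptance probabilities. The scheme is $\mathsf{P/poly}$*-secure* if

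> **(S)** for every $k$ and all sufficiently long $z\notin L$, every $A$ of size at most $|z|^k$ has $\mathrm{adv}_z(A)<|z|^{-k}$.

This agrees with the formulation in [9], which asks for a negligible bound against all polynomial-size families that also receive $z$. Circuits violating (S) at infinitely many lengths form such a family. Conversely, given (S), hard-wire $z$ and use the negligible bound $n^{-k(n)}$, where $k(n)$ is the largest $k\le n$ for which (S) holds at length $n$.

### 2.3 Hardness of Approximation

This subsection is not needed for Theorem 1.

▶ **Definition 7** (Syndrome decoding). Let $1\le\gamma(n)\le n$. An instance of $\mathsf{GapSD}_\gamma$ consists of $h_1,\dots,h_n,t\in\mathbb F_2^r$ and $\theta\in[n]$. It is a yes-instance if $t$ is a sum of at most $\theta$ of the $h_i$. It is a no-instance if $t$ is not a sum of at most $\gamma(n)\theta$ of them. By Gaussian elimination, we may assume $r\le n+1$.

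Our only external input to Theorem 2 is the following consequence of low-error PCPs, which [9] also takes as given.

▶ **Fact 8** ([4, 5]; see [10]). *There is a constant $a$ for which the following is NP-hard. Given a monotone formula on $p$ variables, of size $\mathsf{poly}(p)$, and a threshold $\theta\in[p]$, distinguish these cases:*

- *some set of at most $\theta$ true variables satisfies the formula;*
- *no set of at most $p^{1/(\log\log p)^a}\,\theta$ true variables satisfies it.*

## 3 Proofs of Main Results

### 3.1 Witness encryption and learning

**Proof of Theorem 1.**

*(1 ⇒ 2).* Pad ciphertexts by $10\cdots0$ to a common polynomial length $m\ge|z|$. Let $R(z)$ sample $(x,b)=(\mathsf{Enc}(z,b),b)$ for a uniform sign $b$. This $R$ is honest. Let $R_{wit}(z,w)$ be the circuit $\mathsf{Dec}(\cdot,z,w)$. It always outputs $b$, and its size is at most a fixed polynomial $s_1(m)$. For every circuit $C$,

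$$\big|\,\mathbb E[\,b\,C(x)\,]\,\big|=\mathrm{adv}_z(C)$$

by definition, so (S) is (U).

*(2 ⇒ 1).* Let $\mathsf{Enc}(z,a)$ draw $(x,b)\sim R(z)$ and output $(x,ab)$. Let $\mathsf{Dec}((x,c),z,w)=c\,C(x)$, where $C=R_{wit}(z,w)$. If $w$ is a witness, then $C(x)=b$, so decryption returns $ab\cdot b=a$. For every circuit $A$ of size at most $s$, identity $(*)$ gives

$$\mathrm{adv}_z(A)=\tfrac12\,\big|\,\mathbb E[\,b\,A(x,1)\,]-\mathbb E[\,b\,A(x,-1)\,]\,\big|\le\mathrm{cor}_s(R(z)),$$

so (U) implies (S). ◀

▶ **Remark 9.** Both displays hold for each instance and each size separately. They therefore give the concrete security bounds of [9, Lemmas 52 and 54], the latter against size $s_2$ in place of $s_2/2$.

### 3.2 NP-hardness of learning circuits

Let $F$ be a field of size $2^\ell$, identified with $\mathbb F_2^\ell$. A *key* is a polynomial $k$ over $F$ of degree less than $d$. Its *pad* at the seed $u=(\alpha,\beta)\in F^2$ is

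$$\chi_k(u)=(-1)^{\langle k(\alpha),\,\beta\rangle}.$$

Horner's rule with schoolbook multiplication computes $\chi_k$ with $O(d\ell^2)$ gates.

▶ **Lemma 10** (Johnson bound). *Suppose $d/2^\ell\le\delta^2/2$. For every $T:F^2\to\{\pm1\}$, at most $2/\delta^2$ keys $k$ satisfy $|\mathbb E_u[T(u)\chi_k(u)]|\ge\delta$.*

**Proof.** For distinct keys, $\mathbb E[\chi_k\chi_{k'}]=\Pr_\alpha[k(\alpha)=k'(\alpha)]\in[0,\delta^2/2]$. Suppose $M$ keys satisfy the inequality. Let $G$ be the sum of their pads, each multiplied by the sign of its correlation with $T$. By Cauchy–Schwarz,

$$M^2\delta^2\le\mathbb E[TG]^2\le\mathbb E[G^2]\le M+M^2\delta^2/2.$$

Hence $M\le2/\delta^2$. ◀

▶ **Lemma 11.** *Fix nonconstant polynomials $s_1,\varepsilon^{-1}$. A randomized polynomial-time algorithm maps instances of $\mathsf{GapSD}_\gamma$ to samplers $\mathcal E$ with examples of length $m=\theta n\lceil\log n\rceil^3$, so that the following hold for large $n$.*

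- *On a yes-instance, some circuit of size at most $s_1(m)$ always predicts the label.*
- *On a no-instance, with probability at least $1-2^{-n}$, we have $\mathrm{cor}_{s'}(\mathcal E)\le\varepsilon(m)$ for $s'=s_1(m)\gamma(n)/\log^3n$.*

**Proof.** Write $s=s_1(m)$, $\varepsilon=\varepsilon(m)$, and $\gamma=\gamma(n)$. For a large absolute constant $\kappa$, set

$$\delta=\frac{\varepsilon}{2n},\qquad \ell=\Big\lceil\log\frac{2s}{\delta^2}\Big\rceil=\Theta(\log n),\qquad d=\Big\lfloor\frac{s}{\kappa\theta\ell^2}\Big\rfloor .$$

Lemma 10 applies because $d\le s$. The field can be constructed in polynomial time by exhaustive search. Since $s=\Omega(m)$, the bit length of a key is

$$\lambda:=d\ell=\Omega\Big(\frac{s}{\theta\log n}\Big)=\Omega(n\log^2n).$$

**The reduction.** Choose independent uniform keys $k_1,\dots,k_n$ and hard-wire them into the following sampler $\mathcal E$.

> Draw uniform $\rho\in\mathbb F_2^r$ and $u_1,\dots,u_n\in F^2$. Let $v_i=(-1)^{\langle\rho,h_i\rangle}$ and $c_i=v_i\,\chi_{k_i}(u_i)$. Output $x=(u_i,c_i)_{i\in[n]}$ with the label $b=(-1)^{\langle\rho,t\rangle}$.

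The string $x$ has $N=n(2\ell+1)=O(n\log n)$ bits. We extend it to length $m$ with constant bits, which we ignore below.

**Completeness.** If $t=\sum_{i\in S}h_i$ with $|S|\le\theta$, then

$$b=\prod_{i\in S}v_i=\prod_{i\in S}c_i\,\chi_{k_i}(u_i).$$

This takes $O(\theta d\ell^2)$ gates, which is at most $s/2$ by the choice of $\kappa$.

**Soundness.** Consider a no-instance and a circuit $C$ of size at most $s'$. Fixing all input bits except those of $u_i$, in every possible way, gives at most $2^N$ functions $T(u_i)$. Let $K_i$ be the set of keys $k$ with $|\mathbb E[T\chi_k]|\ge\delta$ for at least one of these functions. The set $K_i$ depends only on $C$ and $i$. By Lemma 10,

$$|K_i|\le 2^N\cdot2/\delta^2\le2^{\lambda/2}.$$

Let $B=\{i:k_i\in K_i\}$ index the keys that $C$ knows.

*Every small circuit knows few keys.* The events $i\in B$ are independent, and each has probability at most $2^{-\lambda/2}$. Therefore

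$$\Pr\big[\,|B|>\gamma\theta\,\big]\le2^n\cdot2^{-\gamma\theta\lambda/2}=2^{-\Omega(\gamma s/\log n)}.$$

There are only $2^{O(s'\log n)}=2^{O(\gamma s/\log^2n)}$ circuits of size at most $s'$. So with probability at least $1-2^{-n}$, all of them have $|B|\le\gamma\theta$. Fix keys for which this holds.

*Knowing few keys does not help.* For any $v\in\{\pm1\}^n$, define

$$f(v)=\mathbb E_{u_1,\dots,u_n}\Big[C\big((u_i,\ v_i\,\chi_{k_i}(u_i))_{i\in[n]}\big)\Big].$$

Let $i\notin B$. Fixing all blocks except the $i$-th leaves a function $A(u_i,c_i)$. Both $A(\cdot,1)$ and $A(\cdot,-1)$ are among the functions $T$ above, so $(*)$ gives

$$\big|\,\mathbb E_u\big[A(u,\chi_{k_i}(u))-A(u,-\chi_{k_i}(u))\big]\,\big|<2\delta.$$

Averaging over the other seeds shows that flipping $v_i$ changes $f$ by less than $2\delta$.

Now let $v$ be as in the sampler, and let $v'$ equal $v$ on $B$ and $1$ elsewhere. Then $|f(v)-f(v')|\le2n\delta=\varepsilon$. Since $|B|\le\gamma\theta$, the vector $t$ lies outside the span of $\{h_i:i\in B\}$. Hence $b$ is uniform and independent of $v'$, and

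$$\big|\mathbb E[b\,C(x)]\big|=\big|\mathbb E[b\,f(v)]\big|\le\big|\mathbb E[b\,f(v')]\big|+\varepsilon=\varepsilon.\qquad◀$$

If input gates count toward size, as in [9], the same proof works whenever $s_1(m)\ge2m$. For large $m$, this follows from the hypothesis $s_1\ge\varepsilon^{-c}$ made there, with $c=2$.

It remains to put Fact 8 in linear form, which we do by standard code concatenation.

▶ **Lemma 12.** *$\mathsf{GapSD}_\gamma$ is NP-hard for $\gamma(n)=n^{1/(\log\log n)^{a+1}}$.*

**Proof.** Take an instance of Fact 8 whose formula has $\Delta$ leaves. Give each node an unknown in $\mathbb F_2$. Require that the root equal 1, that each AND gate equal each of its children, and that each OR gate equal the sum of its children. Say that a solution *uses* variable $i$ if some leaf labeled $i$ has value 1.

Setting the used variables to true satisfies the formula, since by induction every node of value 1 is then true. Conversely, any satisfying set yields a solution using only its members. To obtain it, pass the value 1 down from the root, to all children of an AND and to one true child of an OR, and put 0 elsewhere.

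Choose $F$ with $2\Delta\le|F|<4\Delta$, and let $M=|F|^2$. Given a solution, let $q_i$ be the polynomial of degree less than $\Delta$ whose coefficients are the values of the leaves labeled $i$. Map the solution linearly to the word

$$\big(\langle q_i(\alpha),\beta\rangle\big)_{i\in[p],\ \alpha,\beta\in F}$$

of length $n=pM$. If $i$ is unused, then block $i$ is zero. Otherwise $q_i(\alpha)\ne0$ for at least half of all $\alpha$, so the block has weight between $M/4$ and $M$.

These words form an affine space, which Gaussian elimination presents as $\{e:He=t\}$. Output the columns of $H$, the target $t$, and the threshold $M\theta$. The gap is at least $\frac14p^{1/(\log\log p)^a}$. As $p\le n\le\mathsf{poly}(p)$, this exceeds $\gamma(n)$ for large $p$. ◀

**Proof of Theorem 2.** Compose Lemmas 12 and 11. For large $n$ we have $n\le m\le n^3$, so

$$\gamma(n)/\log^3n\ \ge\ g(m):=m^{1/(\log\log m)^{a+2}}.$$

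Instances with bounded $n$ are decided directly. For these, output a sampler whose label is constant (yes) or is an independent uniform sign (no). ◀

**Proof of Corollary 3.** Song [14] shows that $\mathsf{GapSD}_\gamma$ is NP-hard under deterministic many-one reductions for $\gamma(n)=n^{1-\zeta}$, for every constant $0<\zeta<1$. Take $\zeta=\eta/3$. If $\gamma(n)\theta\ge n$, then Gaussian elimination decides the instance. Otherwise $\theta<n^\zeta$, so $m\le n^{1+\zeta}\lceil\log n\rceil^3$. Lemma 11 then gives the gap $n^{1-\zeta}/\log^3n$, which is at least $m^{1-\eta}$ for large $n$. ◀

## 4 Concluding Remarks

The two theorems share one mechanism. Theorem 1 masks a message with an unpredictable label, and Theorem 2 does the same to each share of a secret.

Theorem 2 does not yield witness encryption through Theorem 1. Its keys are random choices of the reduction, which the decryptor needs, and a circuit holding all the keys can remove every mask. It would be interesting to know whether the keys can be chosen deterministically.

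## References

1. N. Alon, O. Goldreich, J. Håstad, and R. Peralta. Simple constructions of almost $k$-wise independent random variables. *Random Structures & Algorithms*, 3(3):289–304, 1992.
2. B. Applebaum, B. Barak, and D. Xiao. On basing lower-bounds for learning on worst-case assumptions. In *FOCS*, pages 211–220, 2008.
3. J. Benaloh and J. Leichter. Generalized secret sharing and monotone functions. In *CRYPTO*, pages 27–35, 1988.
4. I. Dinur, P. Harsha, and G. Kindler. Polynomially low error PCPs with polyloglog $n$ queries via modular composition. In *STOC*, pages 267–276, 2015.
5. I. Dinur and S. Safra. On the hardness of approximating label-cover. *Information Processing Letters*, 89(5):247–254, 2004.
6. A. Faonio, J. B. Nielsen, and D. Venturi. Predictable arguments of knowledge. In *PKC*, 2017.
7. S. Garg, C. Gentry, A. Sahai, and B. Waters. Witness encryption and its applications. In *STOC*, pages 467–476, 2013.
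8. H. Goldberg, M. Juvekar, and V. Kabanets. Non-Levin NP-hardness of implicit MCSP and PAC learning under few assumptions. ECCC TR26-091, 2026.
9. H. Goldberg and V. Kabanets. Witness encryption and NP-hardness of learning. In *CCC*, pages 34:1–34:43, 2025.
10. S. Hirahara. NP-hardness of learning programs and partial MCSP. In *FOCS*, pages 968–979, 2022.
11. M. Karchmer and A. Wigderson. On span programs. In *Structure in Complexity Theory*, pages 102–111, 1993.
12. Y. Liu, N. Mazor, and R. Pass. On witness encryption and laconic zero-knowledge arguments. Cryptology ePrint Archive 2024/1932.
13. C.-J. Lu. Encryption against storage-bounded adversaries from on-line strong extractors. *Journal of Cryptology*, 17(1):27–42, 2004.
14. Z. Song. Hardness of Euclidean closest vector within $n^{1/2-\epsilon}$ and binary nearest codeword within $n^{1-\epsilon}$. Cryptology ePrint Archive 2026/1655.
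15. A. C. Yao. Theory and applications of trapdoor functions. In *FOCS*, pages 80–91, 1982.
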